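\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\pr}{\mathrm{pr}}

\title[A short proof of impossibility]{Causal influence under multiple Markov boundaries: A short proof of impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A causal system is degenerate when its response variable has more than one Markov boundary. Wang \& Wang (2020) proved that three natural criteria for a measure of causal influence are then incompatible. Their proof rests on a strict data processing inequality, which they establish separately for discrete and for continuous variables. We give a short proof that uses only the definition of conditional probability. With small probability, we overwrite all variables outside a chosen Markov boundary by constants. Substituting these constants into one identity shows that the chosen boundary has become unique. The argument applies to variables with values in arbitrary measurable spaces.
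\begin{flushleft}
{\bf KEY WORDS:} Causal inference; Conditional independence; Impossibility theorem; Markov boundary.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

An arrow $X\to Y$ in a causal graph records that $X$ influences $Y$, but not how strongly. Several functionals of the joint distribution are used to supply this number, among them conditional mutual information, causal strength (Janzing et al., 2013) and part mutual information (Zhao et al., 2016).

All of them run into trouble when different sets of variables explain $Y$ equally well. If $Z$ is an exact copy of $X$, for instance, the data cannot tell which of the two deserves the credit. The general form of this degeneracy is that $Y$ has several Markov boundaries (Statnikov et al., 2013). Wang \& Wang (2020) showed that no better functional removes the trouble. When $X$ lies in some but not all of the boundaries, every measure of the strength of $X\to Y$ fails one of three criteria, recalled in Section \ref{sec:criteria}.

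Their proof, the only one known to us, approaches the degenerate distribution from two sides. On each side, noise on the variables outside one Markov boundary makes that boundary unique. Nearly all the work goes into this uniqueness. They first prove a strict data processing inequality, by one Jensen-type computation for discrete variables and another for continuous ones (their Lemma 3). They then exclude competing boundaries by comparing mutual informations (their Lemma 4).

In this paper, we keep their two-sided approximation and their idea of perturbing only outside the boundary, and we replace both lemmas by a substitution. Our perturbation sets all the outside variables to constants at once. Any competing explanation of $Y$ must remain valid on this rare event, and there it can use only variables of the chosen boundary. No information measure, convexity argument or density is needed, and there are no cases to distinguish. The entire proof consists of Section \ref{sec:result} and the two paragraphs of Section \ref{sec:proof}.

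The principle behind the substitution is classical: on a sufficiently rich support, a quantity determined by each of two sets of variables is determined by their intersection. It underlies the intersection property of conditional independence (Dawid, 1980; San Mart\'in et al., 2005; Peters, 2015); see Boege (2025) for a survey. A discrete form also appears in the proof of Lemma 1 of Wang \& Wang (2020). Our observation is that adding a single constant slice to the support supplies everything the impossibility theorem needs. We do not invoke any result of these papers.

\section{Background}
\label{sec:background}

\subsection{Set-up}

Let $Y$ be the response, let $\mS$ be the finite set of its possible parents, and fix $X\in\mS$. Knowledge of the causal graph enters only through the choice of $\mS$. Each variable takes values in its own measurable space, and we regard the variables as coordinates on the product of these spaces. Write $\mathfrak{S}$ for the set of all probability distributions on the product, with the total variation distance $\mathrm{d}(\fp,\fp')=\sup_E|\fp(E)-\fp'(E)|$.

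We identify a set of variables with the vector of its members. Functions of variables are understood to be measurable, and a function of the empty set is a constant.

\subsection{Markov blanket and Markov boundary}

\begin{definition}
Under a distribution $\fp\in\mathfrak{S}$, a set $\mA\subseteq\mS$ is a Markov blanket of $Y$ if $Y\ind(\mS\setminus\mA)\mid\mA$. A Markov boundary is a Markov blanket that is minimal with respect to inclusion.
\end{definition}

Blankets and boundaries will always be those of $Y$ within $\mS$. As usual, the conditional independence above means that $\fp(Y\in B\mid\mS)=\fp(Y\in B\mid\mA)$ almost surely for every measurable set $B$ (Kallenberg, 2002, Chapter 6). If the left side equals some function of $\mA$, then taking conditional expectations given $\mA$ shows that it equals the right side. Thus $\mA$ is a Markov blanket under $\fp$ if and only if
\begin{equation}
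\label{eqn:blanket}
\text{for every } B,\quad \fp(Y\in B\mid\mS)\ \text{ equals a function of } \mA,\quad \fp\text{-almost surely.}
\end{equation}

\section{Why does degeneracy rule out a measure of causal influence?}
\label{sec:main}

\subsection{Motivation}

Suppose that $\mS=\{X,Z\}$ and that $(X,Z,Y)$ equals $(0,0,0)$ or $(1,1,1)$, each with probability $1/2$. Then $\{X\}$ and $\{Z\}$ are both Markov boundaries.

Overwriting $Z$ by $0$ with a small probability creates one new outcome, $(1,0,1)$. Now $X$ still determines $Y$ but $Z$ does not, so $\{X\}$ is the only boundary. Overwriting $X$ by $1$ instead creates the outcome $(1,0,0)$, and $\{Z\}$ is the only boundary. An arbitrarily rare event therefore decides whether $X$ gets all of the credit or none of it. We shall see that the same device works in every degenerate system.

\subsection{Criteria for a measure of causal influence}
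\label{sec:criteria}

An identifiable measure of the strength of $X\to Y$ is a function $f:\mathfrak{S}\to\mathbb{R}$. The criteria of Wang \& Wang (2020) are as follows.

\smallskip
C1. The function $f$ is continuous with respect to $\mathrm{d}$.

C2. Whenever $\fp$ has a unique Markov boundary $\mM$ and $X\notin\mM$, we have $f(\fp)=0$.

C3. Whenever $\fp$ has a unique Markov boundary $\mM$ and $X\in\mM$, we have $|f(\fp)|\ge c(X,Y,\mM\setminus\{X\})>0$.
\smallskip

The constant in C3 depends only on the variables listed, that is, on the set $\mM$ and the joint distribution of $(Y,\mM)$. One possible choice is the conditional mutual information of $X$ and $Y$ given $\mM\setminus\{X\}$. No continuity or other regularity of $c$ is assumed.

\subsection{The impossibility result}
\label{sec:result}

\begin{theorem}[Wang \& Wang, 2020]
\label{thm:main}
Suppose that under $\fp\in\mathfrak{S}$ the variable $X$ belongs to some, but not all, Markov boundaries of $Y$. Let $\mathfrak{N}$ be any neighborhood of $\fp$ in $\mathfrak{S}$. Then no identifiable measure of the strength of $X\to Y$ satisfies all of C1--C3 on $\mathfrak{N}$.
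\end{theorem}

The proof uses one perturbation. Given a Markov boundary $\mM$ under $\fp$, fix any value $r$ of the remaining variables $\mR=\mS\setminus\mM$. Let $\fq$ be the distribution obtained by drawing $(Y,\mM,\mR)$ from $\fp$ and reporting $(Y,\mM,r)$. For $0<\epsilon<1$, put
\begin{equation}
\label{eqn:mixture}
\fp_\epsilon=(1-\epsilon)\,\fp+\epsilon\,\fq .
\end{equation}
By construction, $\mathrm{d}(\fp,\fp_\epsilon)\le\epsilon$, and $(Y,\mM)$ has the same distribution under $\fp_\epsilon$ as under $\fp$.

\begin{lemma}
\label{lemma:unique}
Under $\fp_\epsilon$, the set $\mM$ is a Markov blanket and is contained in every Markov blanket. Hence it is the unique Markov boundary.
\end{lemma}

Lemma \ref{lemma:unique} is proved in Section \ref{sec:proof}. The deduction of the theorem from it follows Wang \& Wang (2020).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $f$ satisfies C1--C3 on $\mathfrak{N}$. Choose Markov boundaries $\mM$ and $\mM'$ under $\fp$ with $X\in\mM$ and $X\notin\mM'$, and let $\fp_\epsilon$ and $\fp'_\epsilon$ be the corresponding perturbations \eqref{eqn:mixture}. For small $\epsilon$ both lie in $\mathfrak{N}$, so Lemma \ref{lemma:unique}, C3 and C2 give
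\[
|f(\fp_\epsilon)|\ge c>0,\qquad f(\fp'_\epsilon)=0 .
\]
Here $c$ does not depend on $\epsilon$, because the distribution of $(Y,\mM)$ under $\fp_\epsilon$ does not. As $\epsilon\to0$, C1 yields both $|f(\fp)|\ge c$ and $f(\fp)=0$, which is impossible.
\end{proof}

\begin{remark}
Strictly positive distributions have unique Markov boundaries (Pearl, 1988), but this fact cannot replace Lemma \ref{lemma:unique}. If the distribution of $(Y,\mM)$ has zeros, a strictly positive approximation must change it, and C3 then allows the lower bound to tend to zero along the approximation.
\end{remark}

\begin{remark}
The proof requires no information quantity to be finite. For example, it covers $Y=X=Z$ uniform on $[0,1]$. There the mutual information of $X$ and $Y$ is infinite, and it stays infinite when $X$ is replaced by noise with probability $\epsilon<1$, so no strict decrease of information is available.
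\end{remark}

\begin{remark}
\label{remark:noise}
For continuous variables, \eqref{eqn:mixture} gives $\mR$ an atom. This is allowed in $\mathfrak{S}$, and it can also be avoided by choosing $r$ at random. Section \ref{sec:noise} shows in this way that Theorem \ref{thm:main} remains true within the class of distributions that have a density with respect to a given product of $\sigma$-finite measures. It also recovers Lemma 4 of Wang \& Wang (2020).
\end{remark}

\section*{Supplementary material}

\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesection}{S}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}

Section \ref{sec:proof} completes the proof of Theorem \ref{thm:main}. Section \ref{sec:noise} is needed only for Remark \ref{remark:noise}.

\subsection{Proof of Lemma \ref{lemma:unique}}
\label{sec:proof}

Fix a measurable set $B$. Since $\mM$ is a Markov blanket under $\fp$, we may write $\fp(Y\in B\mid\mS)=h(\mM)$. By the definition of conditional probability, this says that $\mu=\fp$ satisfies
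\begin{equation}
\label{eqn:version}
\mu(Y\in B,\ \mS\in E)=\int_{\{\mS\in E\}}h(\mM)\,\mathrm{d}\mu\qquad\text{for all measurable } E.
\end{equation}
Applying this with the event $\{(\mM,r)\in E\}$ in place of $\{\mS\in E\}$ gives \eqref{eqn:version} for $\mu=\fq$. Both sides are linear in $\mu$, so it holds for $\mu=\fp_\epsilon$. Thus $\fp_\epsilon(Y\in B\mid\mS)=h(\mM)$. As $B$ was arbitrary, $\mM$ is a Markov blanket under $\fp_\epsilon$.

Now let $\mA$ be any Markov blanket under $\fp_\epsilon$. For $B$ and $h$ as above, \eqref{eqn:blanket} gives a function $g$ such that $h(\mM)=g(\mA\cap\mM,\,\mA\setminus\mM)$ holds $\fp_\epsilon$-almost surely. Since $\fp_\epsilon\ge\epsilon\fq$, it also holds $\fq$-almost surely. By the definition of $\fq$, this means that
\begin{equation}
\label{eqn:substitute}
h(\mM)=g(\mA\cap\mM,\ r_{\mA\setminus\mM})\qquad\fp\text{-almost surely},
\end{equation}
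where $r_{\mA\setminus\mM}$ lists the coordinates of $r$ belonging to $\mA\setminus\mM$. The left side is $\fp(Y\in B\mid\mS)$, and the right side is a function of $\mA\cap\mM$. By \eqref{eqn:blanket}, $\mA\cap\mM$ is therefore a Markov blanket under $\fp$. Minimality of $\mM$ forces $\mM\subseteq\mA$. \qed

\subsection{Proof of the claims in Remark \ref{remark:noise}}
\label{sec:noise}

\begin{proposition}
\label{prop:noise}
Draw $(Y,\mS)$ from $\fp$, let $\mM$ be a Markov boundary, and put $\mR=\mS\setminus\mM$. Let $U$ be a random value of $\mR$, and let $\mJ$ be a random subset of $\mR$ with $\pr(\mJ=\mR)>0$. Suppose that $(Y,\mS)$, $U$ and $\mJ$ are mutually independent. Form $\mS'$ from $\mS$ by overwriting the variables in $\mJ$ with the corresponding coordinates of $U$. Then $\mM$ is the unique Markov boundary under the distribution of $(Y,\mS')$.
\end{proposition}

\begin{proof}
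Take $B$ and $h$ as in Section \ref{sec:proof}. By independence, $\pr(Y\in B\mid\mS,U,\mJ)=h(\mM)$. Since $\mS'$ is a function of $(\mS,U,\mJ)$ and contains $\mM$, conditioning on $\mS'$ gives $\pr(Y\in B\mid\mS')=h(\mM)$. So $\mM$ is still a Markov blanket.

If $\mA$ is any Markov blanket under the new distribution, then $h(\mM)$ almost surely equals a function $g$ of the $\mA$-coordinates of $\mS'$. The event $\{\mJ=\mR\}$ has positive probability and is independent of $(\mM,U)$. Conditioning on it shows that $h(\mM)=g(\mA\cap\mM,\,U_{\mA\setminus\mM})$ almost surely. As $U$ is independent of $\mM$, Fubini's theorem provides a value $r$, possibly depending on $B$, for which \eqref{eqn:substitute} holds. Hence $\mA\cap\mM$ is a Markov blanket under $\fp$, and $\mM\subseteq\mA$.
\end{proof}

For the first claim, let $U$ follow the marginal distribution of $\mR$ under $\fp$, and take $\mJ=\mR$ with probability $\epsilon$ and $\mJ=\emptyset$ otherwise. The new distribution is \eqref{eqn:mixture} with $\fq$ replaced by the product of the marginal distributions of $(Y,\mM)$ and $\mR$. It has a density whenever $\fp$ does, and the proof of Theorem \ref{thm:main} applies with Proposition \ref{prop:noise} in place of Lemma \ref{lemma:unique}.

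For the second claim, let each variable of $\mR$ enter $\mJ$ independently with probability $\epsilon$, and let $U$ have independent coordinates. This is the $\epsilon$-noise of Wang \& Wang (2020), and Proposition \ref{prop:noise} becomes their Lemma 4, with no condition on the support of the noise.

\begin{thebibliography}{10}

\bibitem{boege}
Boege, T. (2025). On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

\bibitem{dawid}
Dawid, A. P. (1980). Conditional independence for statistical operations. \emph{Annals of Statistics} 8, 598--617.

\bibitem{janzing}
Janzing, D., Balduzzi, D., Grosse-Wentrup, M. \& Sch\"olkopf, B. (2013). Quantifying causal influences. \emph{Annals of Statistics} 41, 2324--2358.

\bibitem{kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{pearl}
Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

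\bibitem{peters}
Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. \emph{Journal of Causal Inference} 3, 97--108.

\bibitem{sanmartin}
San Mart\'in, E., Mouchart, M. \& Rolin, J.-M. (2005). Ignorable common information, null sets and Basu's first theorem. Technical Report 0519, IAP Statistics Network.

\bibitem{statnikov}
Statnikov, A., Lytkin, N. I., Lemeire, J. \& Aliferis, C. F. (2013). Algorithms for discovery of multiple Markov boundaries. \emph{Journal of Machine Learning Research} 14, 499--566.

\bibitem{wang}
Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. In \emph{Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics}, PMLR 108, 3383--3392. arXiv:1711.04466.

\bibitem{zhao}
Zhao, J., Zhou, Y., Zhang, X. \& Chen, L. (2016). Part mutual information for quantifying direct associations in networks. \emph{Proceedings of the National Academy of Sciences} 113, 5130--5135.

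\end{thebibliography}

\end{document}
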